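# Endorsed Ensembles: Optimal Private Aggregation of Distributions for One or Many Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble sampler turns the next-token distributions of $n$ teachers into one private token. It preserves diversity if a fraction $\beta$ of any probability mass shared by at least $\tau$ teachers reaches the output. The Hot PATE sampler of Cohen et al. achieves this for a single $(\varepsilon,\delta)$-differentially private token, with $\tau=O(\varepsilon^{-1}\log(1/\delta))$ and a small constant $\beta$. Composing that guarantee over $k$ tokens makes $\tau$ grow like $\sqrt k$.

We give a sampler in which one teacher proposes a token and the others are asked to endorse it. It achieves $\beta=n/(n+\tau)$. For one token, its $\tau$ is exactly optimal. For $k$ adaptively generated tokens and $\delta\le n^{-2}$, its $\tau$ is optimal up to a constant factor. For example, with $\varepsilon=1$ and $\delta=n^{-2}$, generating $n^{0.99}$ tokens needs the same order of $\tau$ as generating one, and generating $n$ tokens needs $\tau=\Theta(\log n\log\log n)$ in place of $\tilde O(\sqrt n)$. We also improve the guarantees for threshold privacy and for samplers restricted to vote histograms.

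## 1 Introduction

A generative model usually has many good responses to a prompt, and much of what it knows lies in the probabilities it assigns to them. When that knowledge comes from sensitive records, we would like to sample responses privately without losing their variety.

The PATE framework [1] splits the records among $n$ *teachers* and releases only an aggregate of their answers. Each record affects one teacher, so for differential privacy (DP) it suffices to hide the effect of replacing a teacher.

### 1.1 Ensemble samplers in the diverse setting

Teacher $i$ holds a distribution $p^{(i)}$ over a finite vocabulary $V$. An *ensemble sampler* maps these $n$ distributions to a random token or to a failure symbol $\bot$.

Cohen, Cohen-Wang, Lyu, Nelson, Sarlós and Stemmer [2] measure its utility with three parameters. If $c\ge\tau$ teachers each give a token probability at least $q$, the sampler must output it with probability at least $\beta qc/n$. No token may exceed $\gamma$ times its average teacher probability.

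**The Hot PATE guarantees.** The main theorem of [2] uses a histogram of coordinated votes. With $\gamma=1$, it provides:

- *$T$-threshold privacy*, under which a released token needs $T$ votes, with $\tau=2T$ and $\beta=0.17$;
- *$(\varepsilon,\delta)$-DP for one token*, with $\tau=4\varepsilon^{-1}\log(1/\delta)$ and $\beta=\Theta(1)$. The constant in their proof is $(\ln2)/16\approx0.043$.

### 1.2 Sequential text generation

To generate text, the sampler is called $k$ times, on distributions that depend on the earlier outputs. One privacy budget must cover all the calls. With advanced composition [3], the Hot PATE theorem gives $\tau=\tilde O(\sqrt k/\varepsilon)$, however large the ensemble is. As the text grows, the guarantee therefore stops covering knowledge held by small groups of teachers.

This leaves two questions. Must a constant fraction of the shared mass be lost? And what is the least $\tau$ at which $k$ tokens can be generated?

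### 1.3 Overview of Contributions and Roadmap

We answer both questions. Throughout, $\ln_+x=\max\{0,\ln x\}$ and

$$
L=\ln\frac2\delta,\qquad \Lambda=1+\frac Lk+\ln_+\frac{\varepsilon n}{k},\qquad
\tau_k=\frac L\varepsilon\,\ln\Big(e+\frac L\Lambda\Big)+\frac{kL}{\varepsilon^2n}. \tag{1}
$$

**Theorem 1 (Informal; see Theorems 2–6).**

- **(Many tokens)** For $\varepsilon\le1$ and $\delta\le1/n$, there is a sampler that is $(\varepsilon,\delta)$-DP over $k$ adaptive steps, with $\tau=O(\tau_k)$, $\beta=n/(n+\tau)$ and $\gamma=1$. For $\delta\le n^{-2}$, every such sampler with constant $\beta,\gamma$ needs $\tau=\Omega(\tau_k)$.
- **(One token)** For $\beta\le n/(n+\tau)$ and any $\gamma\geq1$, an $(\varepsilon,\delta)$-DP sampler exists if and only if $\beta\tau/n\le\delta\,(e^{\varepsilon\tau}-1)/(e^\varepsilon-1)$.
- **(Threshold privacy)** There is a $T$-threshold-private sampler with $\tau=T$ and $\beta=\gamma=1$.
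- **(Histograms)** Each of these samplers has a histogram-based version with the same privacy, at the cost of doubling $\tau$ and halving $\beta$.

For $\varepsilon=1$ and $\delta=n^{-2}$, the bounds on $\tau$ compare as follows.

| Tokens $k$ | Theorem of [2] with composition | This paper |
|---|---|---|
| $1$ | $O(\log n)$ | $\Theta(\log n)$ |
| $n^{0.99}$ | $\tilde O(n^{0.495})$ | $\Theta(\log n)$ |
| $n$ | $\tilde O(n^{1/2})$ | $\Theta(\log n\log\log n)$ |
| $n^{3/2}$ | $\tilde O(n^{3/4})$ | $\Theta(n^{1/2}\log n)$ |

In every row, $\beta$ also improves from a small constant to $1-o(1)$.

In our sampler, a random teacher proposes a token $j$ together with a random level $q$ below its probability for $j$. Every teacher that gives $j$ probability at least $q$ *endorses* the proposal. We accept with a probability that depends on the number of endorsements. Tokens do not compete for a teacher's single vote, and this removes the constant-factor loss.

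The gain in $k$ comes from the randomness of the proposal. Replacing a teacher changes the density of accepted proposals only on a set of measure at most 2. Where that density is about $\tau/n$, it changes by about $1/n$. The second-moment cost of a step is then of order $1/(n\tau)$, whereas releasing a count with noise of scale $\tau$ costs $1/\tau^2$. The main work is to bring the density down to zero for counts below $\tau$ at a similar cost, and to hide whether a step fails. The first task produces the extra logarithm in (1), which we show is necessary.

Section 2 gives definitions, Section 3 the samplers, and Section 4 the lower bounds. Appendix A discusses related work, including the earlier propose-and-test scheme of [4]. The longer proofs are in Appendices B–D.

## 2 Diversity Preservation and Sequential Privacy

Assume $|V|\ge2$. For $j\in V$ and $q\in(0,1]$, let

$$c_{j,q}=|\{i:p^{(i)}_j\ge q\}|,\qquad \bar p_j=\frac1n\sum_ip^{(i)}_j=\frac1n\int_0^1c_{j,q}\,dq .$$

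We write $p_j$ for the probability that the sampler outputs $j$.

**Definition 1 (Diversity preservation [2]).** Let $\tau\in[n]$, $\beta\in(0,1]$ and $\gamma\ge1$. A sampler is *$(\tau,\beta,\gamma)$-diversity-preserving* if the following hold for every input and all $j,q$:

1. *(transfer)* $c_{j,q}\ge\tau$ implies $p_j\ge\beta\,q\,c_{j,q}/n$;
2. *(relevance)* $p_j\le\gamma\,\bar p_j$.

**Remark 1 (Robust average).** Let $p_j^{[\tau]}$ be the $\tau$th largest teacher probability of $j$. In [2, Appendix D.2], the quantity

$$R_j(\tau)=\frac1n\sum_i\min\{p_j^{(i)},p_j^{[\tau]}\}=\frac1n\int_0^1c_{j,q}\,\mathbf 1\{c_{j,q}\ge\tau\}\,dq$$

serves as a benchmark for how much mass one could hope to transfer. Since $c_{j,q}$ is nonincreasing in $q$, the inequality $p_j\ge\beta R_j(\tau)$ implies transfer. Our main sampler satisfies this stronger inequality.

**Definition 2 (Privacy over $k$ steps).** A teacher is any map from output histories to distributions over $V$. The sampler is applied $k$ times, with fresh randomness, to the distributions for the current history. It is *$(\varepsilon,\delta)$-DP over $k$ steps* if the laws $P,Q$ of the output sequence for any two ensembles that differ in one teacher satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$.

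This covers replacing $\bot$ by a token from a public model, since we can condition on that model's randomness.

A sampler is *$T$-threshold-private* if it generates one vote $y_i\sim p^{(i)}$ per teacher, possibly correlated, and releases only tokens with at least $T$ votes. A sampler is *histogram-based* if each vote depends only on that teacher's distribution and on data-independent shared randomness, and the output is drawn using the vote counts alone. The samplers of [2] are histogram-based.

## 3 Ensemble endorsement

A *$(\tau,\beta)$-profile* is a nondecreasing function $f$ on $\{0,\dots,n\}$ such that $0\le f(c)\le\beta c/n$ for all $c$, and $f(c)=\beta c/n$ for $c\ge\tau$.

> **Algorithm 1: $\mathsf{Endorse}_f$**
>
> 1. Draw $I$ uniformly from $[n]$, then $j\sim p^{(I)}$, then $q$ uniformly from $(0,p_j^{(I)}]$.
> 2. Compute $c=c_{j,q}$, which is at least 1.
> 3. With probability $nf(c)/c$ output $j$. Otherwise output $\bot$.

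**Implementation.** A step needs one sample from one teacher, and the probability of that token under each teacher. It needs no shared randomness and keeps no state.

### 3.1 Properties of endorsed samples

Let $\Omega=V\times(0,1]$, equipped with counting measure times Lebesgue measure. The set $G_i=\{(j,q):q\le p_j^{(i)}\}$ has measure 1. A point $\omega=(j,q)$ lies in exactly $c(\omega):=c_{j,q}$ of these sets.

**Claim 1 (Output distribution).** The accepted proposal has sub-probability density $f(c(\omega))$ on $\Omega$. If $f$ is a $(\tau,\beta)$-profile, then

$$\beta R_j(\tau)\le p_j\le\beta\bar p_j\quad\text{for all }j,\qquad p_\bot\ge1-\beta .$$

In particular, $\mathsf{Endorse}_f$ is $(\tau,\beta,1)$-diversity-preserving.

*Proof.* Given $I$, the proposal is uniform on $G_I$. Its density is therefore $c(\omega)/n$, and acceptance multiplies this by $nf(c(\omega))/c(\omega)$. Hence $p_j=\int_0^1f(c_{j,q})\,dq$. The bounds follow from the definition of a profile. ∎

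### 3.2 Privacy properties

We prove DP even when the accepted pair $(j,q)$ is released in full. Suppose teacher $i$ is replaced, so that $G_i$ becomes $G_i'$. Let $P,Q$ be the old and new output densities on $\Omega\cup\{\bot\}$, where $\bot$ has measure 1. Put

$$A=G_i\setminus G_i',\qquad B=G_i'\setminus G_i,\qquad D=\max_c\,\big(f(c+1)-f(c)\big).$$

Claim 1 gives the following.

**Observation 1 (Neighboring inputs).** The sets $A$ and $B$ each have measure at most 1, and $P=Q$ on $\Omega\setminus(A\cup B)$. At each point of $A$ we have $(P,Q)=(f(c+1),f(c))$ for some $c$. On $B$ the order is reversed. Finally,

$$P_\bot-Q_\bot=\int_B(Q-P)-\int_A(P-Q),$$

and both integrals lie in $[0,D]$.

### 3.3 Profiles and Ensemble Samplers

Each privacy requirement calls for its own profile.

**Theorem 2 (Threshold privacy).** For $T\in[n]$ and $f(c)=\frac cn\mathbf 1\{c\ge T\}$, the sampler $\mathsf{Endorse}_f$ is $(T,1,1)$-diversity-preserving and can be equipped with votes that make it $T$-threshold-private. No $T$-threshold-private sampler achieves $\tau<T$.

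*Proof.* Claim 1 gives the diversity parameters. Let every endorser vote for the proposed token. Let every other teacher $i$ vote for the token of a point drawn from $G_i$ with density proportional to $1-c(\omega)/n$.

The first case contributes density $c(\omega)/n$ on $G_i$. The second occurs with probability $\int_{G_i}(1-c(\omega)/n)$, so it contributes density $1-c(\omega)/n$. Thus teacher $i$'s point is uniform on $G_i$, and $y_i\sim p^{(i)}$. A released token has at least $T$ endorsers, and hence at least $T$ votes.

For the last assertion, a token that lies in the support of only $T-1$ teachers can never be released. ∎

These votes depend on the proposal, so this sampler is not histogram-based. Theorem 5 treats that more restrictive model.

**Theorem 3 (One token).** Let $\varepsilon,\delta>0$, $\tau\in[n]$, $0<\beta\le n/(n+\tau)$ and $\gamma\ge1$. A $(\tau,\beta,\gamma)$-diversity-preserving sampler that is $(\varepsilon,\delta)$-DP over one step exists if and only if

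$$\frac{\beta\tau}n\le\delta\,\frac{e^{\varepsilon\tau}-1}{e^\varepsilon-1}. \tag{2}$$

When (2) holds, $\mathsf{Endorse}_f$ is such a sampler for some $(\tau,\beta)$-profile $f$.

Since $\beta\tau/n\le1/2$, any $\tau\in[n]$ with $\tau\ge1+\varepsilon^{-1}\ln(1/(2\delta))$ suffices, with $\beta=n/(n+\tau)$. This is about a quarter of the $\tau$ in [2].

**Theorem 4 (Many tokens).** Let $0<\varepsilon\le1$, $0<\delta\le1/n$ and $k\ge1$. For every integer $\tau$ with $500\,\tau_k\le\tau\le n$, there is a $\big(\tau,\frac n{n+\tau}\big)$-profile $f$ such that $\mathsf{Endorse}_f$ is $(\varepsilon,\delta)$-DP over $k$ steps. At every step and for every history, its output satisfies

$$\frac n{n+\tau}\,R_j(\tau)\le p_j\le\frac n{n+\tau}\,\bar p_j .$$

Theorems 3 and 4 are proved in Appendix B. We have not optimized the constant 500.

**Histogram-based samplers.** We use the correlated sampling scheme of [5, 6]. The shared randomness is a sequence $\omega_1,\omega_2,\dots$ of independent uniform points of $\Omega$. Teacher $i$ votes for the token of the first point that lies in $G_i$. Given the vote counts $(v_j)_{j\in V}$, the sampler $\mathsf{Hist}_f$ outputs $j$ with probability $f(v_j)$, and $\bot$ with the remaining probability.

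**Theorem 5 (Histograms).** Let $f$ be a $(\tau',\beta')$-profile. For every integer $\tau\in[\tau',n]$, the sampler $\mathsf{Hist}_f$ is $(\tau,\beta,1)$-diversity-preserving with

$$\beta=\beta'\Big(1-\frac{\tau'-1}\tau\Big).$$

If $\mathsf{Endorse}_f$ is $(\varepsilon,\delta)$-DP over $k$ steps, then so is $\mathsf{Hist}_f$. If $f$ vanishes below $T$, then $\mathsf{Hist}_f$ is $T$-threshold-private.

The proof is in Appendix C. In the model of [2], we thus obtain $\tau=O(\tau_k)$ for $k$ tokens. Under threshold privacy, we obtain $\beta>1/2$ at $\tau=2T$, and $\beta\to1$ as $\tau/T\to\infty$.

## 4 Lower bounds for sequential text generation

Part of our lower bound applies beyond ensemble samplers. A *joint mechanism* receives all $k$ inputs at once and outputs $(y_1,\dots,y_k)$. It must be $(\varepsilon,\delta)$-DP with respect to replacing all $k$ distributions of one teacher. It preserves diversity if the marginal law of each $y_t$ satisfies Definition 1 for the $t$th input. This includes methods that keep state, such as per-teacher budgets.

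**Theorem 6 (Lower bounds).** Let $0<\varepsilon\le1$, $0<\delta\le n^{-2}$ and $\tau\in[n]$. There are $\kappa>0$ and $n_0$, depending only on $\beta$ and $\gamma$, such that the following hold for $n\ge n_0$.

(a) Every $(\tau,\beta,\gamma)$-diversity-preserving joint mechanism has
$$\tau\ge\kappa\Big(\frac L\varepsilon+\frac{kL}{\varepsilon^2n}\Big).$$

(b) Every $(\tau,\beta,\gamma)$-diversity-preserving sampler that is $(\varepsilon,\delta)$-DP over $k$ steps has $\tau\ge\kappa\,\tau_k$.

(c) If the sampler in (b) has $\gamma=1$ and $k\ge64\varepsilon n$, then
$$1-\beta\ge2^{-13}\min\Big\{1,\frac{kL}{\varepsilon^2n^2}\Big\}.$$
In this part $n_0$ is an absolute constant.

The proof is in Appendix D. Part (b) matches Theorem 4 for all $k$. By (a), keeping state can save at most a factor $O(\log L)$. Once $k\ge64\varepsilon n\ln(e+L)$, the second term of $\tau_k$ dominates. In that range state saves only a constant factor, and by (c) our sampler has the optimal order of $\tau$ and of $1-\beta$ simultaneously.

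All these lower bounds use teachers that are point masses on one of two tokens. Arbitrarily diverse teachers therefore need the same order of $\tau$ as deterministic binary ones. In Theorem 3 they need exactly the same $\tau$.

## Conclusion

Endorsement transfers all but a $\tau/(n+\tau)$ fraction of the robust average. It attains the exactly optimal $\tau$ for one token and the optimal order of $\tau$ for any number of tokens. For $\delta\le n^{-2}$ and $\tau$ above a constant multiple of $\varepsilon^{-1}L\log L$, the number of tokens that can be generated is $\Theta(\varepsilon^2n\tau/L)$.

We have not determined the exact one-token region for $\beta>n/(n+\tau)$, or whether joint mechanisms can always avoid the extra logarithm in (1). Our guarantees are worst-case, and we have not evaluated the sampler empirically.

## References

[1] N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR 2017.

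[2] E. Cohen, B. Cohen-Wang, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Hot PATE: Private aggregation of distributions for diverse tasks. ICLR 2026. arXiv:2312.02132.

[3] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

[4] V. Bindschaedler, R. Shokri, C. Gunter. Plausible deniability for privacy-preserving data synthesis. PVLDB 2017. arXiv:1708.07975.

[5] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM 2002.

[6] T. Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC 2007.

[7] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.

[8] R. Neal. Slice sampling. Annals of Statistics 2003.

[9] D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PoPETs 2022.

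[10] E. Cohen, O. Geri, T. Sarlós, U. Stemmer. Differentially private weighted sampling. arXiv:2010.13048.

[11] C. Harrison, P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167.

[12] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.

[13] M. Abadi et al. Deep learning with differential privacy. CCS 2016.

[14] I. Mironov. Rényi differential privacy. CSF 2017.

[15] A. Bharadwaj, G. Cormode. Sample and threshold differential privacy: Histograms and applications. arXiv:2112.05693.

[16] S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS 2021.

[17] A. Cheu, D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512.

[18] J. Flemings, M. Razaviyayn, M. Annavaram. Differentially private next-token prediction of large language models. NAACL 2024.

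[19] G. Tardos. Optimal probabilistic fingerprint codes. STOC 2003.

[20] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[21] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[22] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality 2016.

## A Related work

The problem, Definition 1 and the robust average are due to Cohen et al. [2]. We know of no later improvement to their diversity guarantees. Their Appendix F studies data-dependent accounting, which can allow more tokens on favorable inputs. Their Appendix G outlines an individual-charging scheme that anticipates a gain of order $n/\tau$ in the number of tokens. That scheme retires teachers as their budgets run out and has a logarithmic dependence on $|V|$. No diversity guarantee over the whole run is stated for it. Theorem 4 obtains such a gain for every history, with no state and no dependence on $|V|$. More recently, Afzali et al. [7] combined correlated sampling with a private mode to aggregate distributions that are mostly close in total variation.

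The closest algorithm to ours is that of Bindschaedler, Shokri and Gunter [4]. They generate a candidate from a random seed record and release it if a noisy count of plausible seeds is large. They count records whose probability lies in the same geometric bin as the seed's, so the supporters of a candidate can be split among bins. We replace the bins by a uniform level under the proposer's probability, the auxiliary variable of slice sampling [8]. This gives the exact formula in Claim 1.

Choosing a release probability directly as a function of a count is the approach of optimal partition selection [9] and private weighted sampling [10]. The recursion behind (2) comes from those works. Theorem 3 shows that it can be attained for arbitrary teacher distributions, with a single output and an observable failure symbol. Harrison and Manurangsi [11] give the optimal recursion for partition selection under approximate Rényi DP when each user holds one item, and an extension to weighted items. Our many-token profile is built in the same spirit. Rapidly decaying tails that vanish at a finite point also appear in the bounded noise of Dagan and Kur [12]. Our accounting uses the moment method of [13, 14].

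The privacy benefit of sampling has been used for thresholded histograms [15], for sampling with total-variation guarantees [16, 17], and for decoding near a public model [18]. Those works have different utility goals from Definition 1.

The proof of Theorem 6(a) adapts the fingerprinting method [19–21], using Tardos's prior and score. Replicating teachers to obtain the dependence on $\delta$ follows Steinke and Ullman [22].

## B DP Aggregation by Endorsement

### B.1 One token

*Proof of Theorem 3.* **Necessity.** Fix two tokens, called 0 and 1. Let $x_c$ be the probability of output 1 when the first $c$ teachers are point masses on 1 and the rest are point masses on 0. Relevance gives $x_0=0$, privacy gives $x_{c+1}\le e^\varepsilon x_c+\delta$, and transfer gives $x_\tau\ge\beta\tau/n$. Together these imply (2).

**Sufficiency.** Define

$$f(c)=\frac{\beta\tau}n\cdot\frac{e^{\varepsilon c}-1}{e^{\varepsilon\tau}-1}\quad(c\le\tau),\qquad f(c)=\frac{\beta c}n\quad(c\ge\tau).$$

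By convexity on $[0,\tau]$, this is a $(\tau,\beta)$-profile, and its largest increment is $D=f(\tau)-f(\tau-1)\ge\beta/n$. Condition (2) says that $f(1)\le\delta$. For $c<\tau$ we have $f(c+1)=e^\varepsilon f(c)+f(1)$. Hence

$$D\le(e^\varepsilon-1)x+\delta\qquad\text{for all }x\ge f(\tau), \tag{3}$$

and so $f(c+1)\le e^\varepsilon f(c)+\delta$ for every $c$.

In the notation of Observation 1, let $\delta_A=\int_A(P-e^\varepsilon Q)_+$. Then $\delta_A\le\delta$, and $P\le Q$ on $\Omega\setminus A$. Also $P_\bot-Q_\bot\le D-\delta_A$. The assumption on $\beta$ gives $Q_\bot\ge1-\beta\ge\beta\tau/n=f(\tau)$. By (3),

$$P_\bot-e^\varepsilon Q_\bot\le D-\delta_A-(e^\varepsilon-1)Q_\bot\le\delta-\delta_A .$$

Thus $\int(P-e^\varepsilon Q)_+\le\delta$ over $\Omega\cup\{\bot\}$, which is $(\varepsilon,\delta)$-DP. ∎

### B.2 Many tokens

Assume the hypotheses of Theorem 4. They give $n\ge\tau\ge500L/\varepsilon$ and $L\ge\ln(2n)$. In particular $L\ge1$, $\tau\ge500$, $\varepsilon n\ge L$ and $4\delta\le\varepsilon$. Set

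$$\alpha=\frac{4L}\varepsilon,\qquad b=e^{L/k}-1\ge\frac Lk,\qquad a=\frac\delta{2k},\qquad\eta=\frac\tau{n+\tau},$$

and let $\varphi(r)=r^\alpha-1-\alpha(r-1)$.

We measure the distance between two densities with a function $\Phi$ on $(0,\infty)$, defined up to a constant by

$$\Phi'(z)=\frac{\alpha}{z\,\ln\big(1+\sqrt{b/z}\big)} .$$

The denominator increases with $z$, because $w\ln(1+\sqrt b/w)$ increases with $w=\sqrt z$. So $\Phi$ is strictly increasing and concave.

**Lemma 1 (A unit step is cheap).** If $x,y>0$ and $|\Phi(x)-\Phi(y)|\le1$, then $x\,\varphi(y/x)\le b/2$ and $y\,\varphi(x/y)\le b/2$.

*Proof.* Assume $x\le y$ and put $t=\alpha\ln(y/x)$. Then

$$1\ge\Phi(y)-\Phi(x)\ge\frac{t}{\ln(1+\sqrt{b/x})},$$

which rearranges to $x(e^t-1)^2\le b$. Since $\varphi(r)\le r^\alpha-1-\alpha\ln r$,

$$x\,\varphi(y/x)\le x(e^t-1-t)\le\tfrac12x(e^t-1)^2 .$$

Using $y\le xe^t$ and $te^{t/2}\le e^t-1$, we also have

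$$y\,\varphi(x/y)\le y(e^{-t}-1+t)\le\tfrac12xe^tt^2\le\tfrac12x(e^t-1)^2 .\qquad∎$$

**Lemma 2 (Few steps suffice).** $\Phi(\eta)-\Phi(a)\le\tau-1$.

*Proof.* Let $z_*=L/(\varepsilon n)$, and note that $\eta\le\tau/n$. We cover $[a,\eta]$ by three ranges, some possibly empty, and integrate $\Phi'$ over each.

*Range $z\ge b$.* Since $\ln(1+w)\ge w/2$ on $[0,1]$, we have $\Phi'(z)\le2\alpha/\sqrt{bz}$. The contribution is at most

$$4\alpha\sqrt{\frac\tau{bn}}\le16\sqrt{\tau\cdot\frac{kL}{\varepsilon^2n}}\le\frac{16\,\tau}{\sqrt{500}}<0.72\,\tau .$$

*Range $z_*\le z\le b$.* Here $\Phi'(z)\le2\alpha/z$. With $w=\varepsilon\tau/L\ge500$, the contribution is at most

$$2\alpha\ln\frac{\tau}{nz_*}=8\tau\,\frac{\ln w}w<0.1\,\tau .$$

*Range $a\le z\le\min\{b,z_*\}$.* Substitute $u=\ln(b/z)\ge0$. By convexity, $\ln(1+e^{u/2})\ge\ln2+u/4\ge(1+u)/4$. The contribution is therefore at most

$$4\alpha\ln\frac{1+u_0}{1+u_1},\qquad\text{where } u_0=\ln\frac ba,\quad u_1=\ln_+\frac b{z_*} .$$

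Since $kb\le(1+b)^k=e^L$, we have $u_0=L+\ln(kb)\le2L$. Since $b\ge(L/k)e^{L/(2k)}$, we have $u_1\ge L/(2k)+\ln(\varepsilon n/k)$. This gives $1+u_1\ge\Lambda/2$ when $k\le\varepsilon n$. The same holds when $k>\varepsilon n\ge L$, because then $\Lambda\le2$. Hence

$$\frac{1+u_0}{1+u_1}\le2+\frac{4L}\Lambda\le\Big(e+\frac L\Lambda\Big)^2,$$

and the contribution is at most $32\,\tau_k<0.07\,\tau$.

The total is less than $0.89\,\tau\le\tau-1$. ∎

*Proof of Theorem 4.* **The profile.** Let $f(0)=0$, and let $f(c)=c/(n+\tau)$ for $c\ge\tau$. For $1\le c\le\tau$, define $f(c)$ by

$$\Phi(f(c))=\Phi(a)+\frac{c-1}{\tau-1}\big(\Phi(\eta)-\Phi(a)\big).$$

Then $f(1)=a\le1/(n+\tau)$ and $f(\tau)=\eta$. Since $\Phi^{-1}$ is increasing and convex, so is $f$ on $[1,\tau]$. It follows that $f(c)\le c/(n+\tau)$ throughout, so $f$ is a $(\tau,1-\eta)$-profile. Claim 1 gives the stated bounds on $p_j$.

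The increment $f(\tau)-f(\tau-1)$ is at least $1/(n+\tau)\ge f(1)$. By convexity it is therefore the largest increment $D$. By Lemma 2, $\Phi(f(c+1))-\Phi(f(c))\le1$ for $1\le c<\tau$. Concavity of $\Phi$ then gives

$$|\Phi(x)-\Phi(y)|\le\Phi(\eta)-\Phi(\eta-D)\le1\qquad\text{whenever }x,y\ge\eta\text{ and }|x-y|\le D. \tag{4}$$

So Lemma 1 applies to the pair $f(c),f(c+1)$ for every $c\ge1$.

**One step.** Let $P,Q$ be as in Observation 1. If $Q=0<P$ at a point, then the point is in $A$ and $P=f(1)$ there. Thus

$$P\{Q=0\}\le a. \tag{5}$$

We claim that $Q\,\varphi(P/Q)\le b/2$ at every point of $A\cup B\cup\{\bot\}$ with $Q>0$.

- At points of $A\cup B$ with $P>0$, this is Lemma 1.
- At points of $B$ with $P=0$, the value is $a(\alpha-1)\le\frac{4\delta}\varepsilon\cdot\frac L{2k}\le b/2$.
- At $\bot$, we have $P_\bot,Q_\bot\ge\eta$ and $|P_\bot-Q_\bot|\le D$, so (4) and Lemma 1 apply.

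Elsewhere $P=Q$, and $\varphi(1)=0$. Therefore

$$
\mathbb E_P\big[\mathbf 1\{Q>0\}(P/Q)^{\alpha-1}\big]
=1+\alpha\big(P\{Q>0\}-1\big)+\int_{Q>0}Q\,\varphi(P/Q)
\le1+\frac{3b}2\le e^{3L/(2k)}. \tag{6}
$$

**All steps.** Consider the transcript in $(\Omega\cup\{\bot\})^k$ for two neighboring ensembles. Given any common prefix, the conditional densities $P_t,Q_t$ of step $t$ satisfy (5) and (6). Call a transcript *regular* if $Q_t>0$ at every step. For a regular transcript, the likelihood ratio is $\rho=\prod_tP_t/Q_t$.

Under the first ensemble, (5) shows that the transcript is irregular with probability at most $ka=\delta/2$. Applying (6) conditionally, from the last step to the first, gives $\mathbb E[\mathbf 1\{\text{regular}\}\rho^{\alpha-1}]\le e^{3L/2}$. By Markov's inequality,

$$\Pr[\text{regular and }\rho>e^\varepsilon]\le e^{3L/2-4L+\varepsilon}\le e^{-L}=\delta/2 .$$

The likelihood ratio is thus at most $e^\varepsilon$ outside an event of probability at most $\delta$. This proves $(\varepsilon,\delta)$-DP over $k$ steps. ∎

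## C Properties of the Histogram-Based Samplers

*Proof of Theorem 5.* **Privacy.** Given the votes, $\mathsf{Hist}_f$ has the same output law as $\mathsf{Endorse}_f$ run on point masses at those votes. Fixing the shared randomness of all $k$ steps turns each teacher into one that returns point masses, and neighboring ensembles remain neighbors. So DP holds for each fixed value of the shared randomness, and hence on average. The threshold statement is immediate.

**Relevance.** The first point in $G_i$ is uniform on $G_i$, so $y_i\sim p^{(i)}$. Hence $p_j=\mathbb Ef(v_j)\le\mathbb Ev_j/n=\bar p_j$.

**Transfer.** Let $\psi(c)=c\,\mathbf 1\{c\ge\tau'\}$. This function is superadditive, and $f\ge\beta'\psi/n$.

Say that teacher $i$ is *waiting* in round $t$ if none of $\omega_1,\dots,\omega_{t-1}$ lies in $G_i$. Let $N_t(\omega)$ count the waiting teachers with $\omega\in G_i$. Round $t$ gives $N_t(\omega_t)$ votes to the token of $\omega_t$. The point $\omega_t$ has density $1/|V|$ and is independent of the function $N_t$. Therefore

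$$\mathbb E\,\psi(v_j)\ge\frac1{|V|}\int_0^1\mathbb E\sum_{t\ge1}\psi\big(N_t(j,q)\big)\,dq .$$

Fix $(j,q)$ and write $N_t=N_t(j,q)$, a nonincreasing sequence. Let $\sigma$ be the first round with $N_\sigma<\tau'$. The event $\{\sigma=t\}$ depends only on $\omega_1,\dots,\omega_{t-1}$. Given the past, a waiting teacher waits for a geometric number of rounds with mean $|V|$, counting the current round. Hence

$$\mathbb E\sum_{t\ge1}N_t=|V|\,c_{j,q},\qquad \mathbb E\sum_{t\ge\sigma}N_t=|V|\,\mathbb EN_\sigma\le|V|(\tau'-1).$$

Since $\sum_t\psi(N_t)=\sum_{t<\sigma}N_t\ge0$, we obtain

$$p_j\ge\frac{\beta'}n\int_0^1\big(c_{j,q}-\tau'+1\big)_+\,dq .$$

The integrand is nonincreasing. So if $c_{j,q}\ge\tau$, then

$$p_j\ge\frac{\beta'q}n\,(c_{j,q}-\tau'+1)\ge\beta'\Big(1-\frac{\tau'-1}\tau\Big)\frac{q\,c_{j,q}}n .\qquad∎$$

## D Proofs of the Lower Bounds

All teachers in this appendix *hold* token 0 or token 1, meaning that they are point masses on it. Implicit constants depend only on $\beta$ and $\gamma$. We take $n$ sufficiently large, which makes $L\ge2\ln n$ large as well.

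### D.1 Blocks of teachers

The necessity argument of Appendix B.1 applies to the first output of any joint mechanism. It gives $\beta\tau/n\le\delta\tau e^{\varepsilon\tau}$. Since $n\delta\le\sqrt\delta$,

$$\varepsilon\tau\ge\tfrac12\ln(1/\delta)-\ln(1/\beta)\ge L/4. \tag{7}$$

Let $s=\lfloor L/(8\varepsilon)\rfloor$, so that $L/(16\varepsilon)\le s\le\tau$. Split the first $\tau$ teachers into $m=\lceil\tau/s\rceil$ blocks of size at most $s$. Then

$$m\le2\tau/s\le32\,\varepsilon\tau/L. \tag{8}$$

If two ensembles differ in at most $s$ teachers, iterating the DP inequality shows that their output laws satisfy

$$P(E)\le e^{L/8}\big(Q(E)+s\delta\big),\qquad\text{where }s\delta\le\sqrt\delta=\sqrt2\,e^{-L/2}. \tag{9}$$

### D.2 Joint mechanisms

*Proof of Theorem 6(a).* By (7), it suffices to show that $\tau=\Omega(kL/(\varepsilon^2n))$. Put

$$\theta_*=\frac\beta{4\gamma m},\qquad\lambda=\frac{\theta_*}7,\qquad\Delta=\frac{k\tau}n .$$

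Independently for each step $t$, draw $\theta_t\in[\theta_*,1-\theta_*]$ with density $1/(Z\sqrt{\theta(1-\theta)})$. The normalizing constant satisfies $Z\le\pi$. Then draw independent bits $X_{rt}\sim\mathrm{Ber}(\theta_t)$ for $r\in[m]$. At step $t$, the teachers of block $r$ hold $X_{rt}$, and all remaining teachers hold 0. Let

$$Y_t=\mathbf 1\{y_t=1\},\qquad S_{rt}=\frac{X_{rt}-\theta_t}{\sqrt{\theta_t(1-\theta_t)}} .$$

Given $(\theta_t)_t$, the $S_{rt}$ are independent with mean 0 and variance 1, and $|S_{rt}|\le\theta_*^{-1/2}$.

**Utility forces correlation.** Fix $t$ and let $g(\theta)=\mathbb E[Y_t\mid\theta_t=\theta]$, a polynomial in $\theta$. Differentiating the Bernoulli weights gives

$$\mathbb E\Big[Y_t\sum_rS_{rt}\,\Big|\,\theta_t=\theta\Big]=\sqrt{\theta(1-\theta)}\;g'(\theta).$$

Relevance gives $g(\theta_*)\le\gamma\theta_*\tau/n\le\beta\tau/(4n)$. When $\theta_t=1-\theta_*$, all $m$ bits equal 1 with probability at least $1-m\theta_*\ge3/4$. So transfer gives $g(1-\theta_*)\ge3\beta\tau/(4n)$. Integrating over $\theta_t$,

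$$\mathbb E\Big[Y_t\sum_rS_{rt}\Big]=\frac{g(1-\theta_*)-g(\theta_*)}Z\ge\frac{\beta\tau}{7n}.$$

Some block $r$ therefore has $\mathbb E\sum_tY_tS_{rt}\ge\beta\Delta/(7m)=4\gamma\lambda\Delta$. Relevance also gives $\mathbb E\sum_tY_t\le\gamma\Delta$. Hence $W=\sum_tY_t(\lambda S_{rt}-\lambda^2)$ satisfies

$$\mathbb EW\ge3\gamma\lambda^2\Delta. \tag{10}$$

**Privacy limits correlation.** Let $Y'$ be the output indicators when block $r$ instead holds 0 at every step. Put $W'=\sum_tY'_t(\lambda S_{rt}-\lambda^2)$, with the original $S_{rt}$. Given $(\theta_t)_t$, the vector $Y'$ is independent of $(S_{rt})_t$.

Since $|\lambda S_{rt}|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{W'}\le1$. Thus $\Pr[W'>L]\le e^{-L}$. Apply (9) for each fixed value of all the $\theta_t$ and all the bits, and then average. This gives

$$\Pr[W>L]\le e^{L/8}(e^{-L}+s\delta)\le3s\,e^{-7L/8}\le3s\,n^{-7/4}.$$

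As $W\le k\lambda\theta_*^{-1/2}$ always,

$$\mathbb EW\le L+3k\lambda\theta_*^{-1/2}s\,n^{-7/4}.$$

The ratio of the last term to $\gamma\lambda^2\Delta$ is $O\big(m^{3/2}(s/\tau)n^{-3/4}\big)$. By (8) and $m\le n$, this is $O(n^{-1/4})$, and so it is at most 1 for large $n$. Comparing with (10) and using (8) again,

$$L\ge2\gamma\lambda^2\Delta=\Omega\Big(\frac{k\tau}{nm^2}\Big)=\Omega\Big(\frac{kL^2}{\varepsilon^2n\tau}\Big).$$

Rearranging gives the claim. ∎

### D.3 The extra logarithm

*Proof of Theorem 6(b).* A sampler run $k$ times is a joint mechanism, so part (a) accounts for the second term of $\tau_k$.

For the first term, let $x_r$ be the probability of output 1 when the first $r$ blocks hold 1 and all other teachers hold 0. Then $x_0=0$ and $x_m\ge\beta\tau/n$. If this input is repeated for $k$ steps, the number of outputs equal to 1 has law $\mathrm{Bin}(k,x_r)$.

Put $\xi(u)=(L/k)e^{-u}$. We claim that, for $r\in[m]$ and $\max\{1,L/k\}\le u\le L/8$,

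$$x_r\ge\xi(u)\quad\Longrightarrow\quad x_{r-1}\ge\xi(12u). \tag{11}$$

Let $d=\lfloor L/(8u)\rfloor$, so that $1\le d\le k$ and $d\ge L/(16u)$. Split the $k$ steps into $d$ groups of at least $k/(2d)$ steps each. If $x_r\ge\xi(u)$, each group contains an output 1 with probability at least

$$1-e^{-k\xi(u)/(2d)}\ge1-\exp(-2e^{-u})\ge e^{-u}.$$

Hence $\Pr[\mathrm{Bin}(k,x_r)\ge d]\ge e^{-ud}\ge e^{-L/8}$. By a union bound and (9),

$$\Big(\frac{ek\,x_{r-1}}d\Big)^d\ge\Pr[\mathrm{Bin}(k,x_{r-1})\ge d]\ge e^{-L/4}-\sqrt2\,e^{-L/2}\ge e^{-L/2}.$$

It follows that

$$x_{r-1}\ge\frac d{ek}\,e^{-L/(2d)}\ge\frac Lk\cdot\frac{e^{-8u}}{16eu}\ge\xi(12u),$$

where the last step uses $16eu\le e^{4u}$ for $u\ge1$. This proves (11).

Now take $u_*=\Lambda+\ln(4/\beta)\ge\max\{1,L/k\}$. By (7),

$$\xi(u_*)\le\frac{\beta L}{4\varepsilon n}\le\frac{\beta\tau}n\le x_m .$$

If $12^{m-1}u_*\le L/8$, then $m$ applications of (11) give $x_0>0$, a contradiction. Therefore $L/\Lambda<8\,(1+\ln(4/\beta))\,12^{m-1}$. By (8),

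$$\ln(e+L/\Lambda)=O(m)=O(\varepsilon\tau/L).\qquad∎$$

### D.4 The transfer factor

*Proof of Theorem 6(c).* There is nothing to prove if $\beta<1/2$. Otherwise the sampler is $(\tau,1/2,1)$-diversity-preserving, so Appendix D.1 applies with an absolute $n_0$.

Let $z_r$ be the probability that the output is not 0 when the first $rs$ teachers hold 1 and the rest hold 0. Applied to token 0, transfer gives $z_0\le1-\beta$ and relevance gives $z_r\ge rs/n$.

Let $P=\mathrm{Ber}(z_r)^{\otimes k}$ and $Q=\mathrm{Ber}(z_{r-1})^{\otimes k}$. Applying (9) to $E=\{P>Q\}$ gives

$$\sum\min\{P,Q\}=Q(E)+P(E^c)\ge e^{-L/8}-s\delta\ge e^{-L/2}.$$

On the other hand,

$$\sum\min\{P,Q\}\le\sum\sqrt{PQ}\le\exp\Big(-\frac k2\big(\sqrt{z_r}-\sqrt{z_{r-1}}\big)^2\Big).$$

Thus $|\sqrt{z_r}-\sqrt{z_{r-1}}|\le\sqrt{L/k}$. Summing, for every integer $0\le r\le n/s$,

$$\sqrt{rs/n}\le\sqrt{1-\beta}+r\sqrt{L/k}.$$

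Choose $r=\lfloor\min\{ks/(4nL),\,n/s\}\rfloor$. This is at least 1, because $k\ge64\varepsilon n$ and $L/(16\varepsilon)\le s\le n$. It also satisfies $r\sqrt{L/k}\le\frac12\sqrt{rs/n}$. Therefore

$$1-\beta\ge\frac{rs}{4n}\ge\frac18\min\Big\{\frac{ks^2}{4n^2L},\,1\Big\}\ge2^{-13}\min\Big\{\frac{kL}{\varepsilon^2n^2},\,1\Big\}.\qquad∎$$
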